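# Extrapolating Regression Discontinuity Effects When Bias Is Constant on an Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-cutoff regression discontinuity (RD) designs, effects away from a cutoff are point identified if the untreated regression functions are parallel across groups. Functions that are parallel in levels are generally not parallel in logs or log-odds, and the right scale is seldom known. We ask what is identified if increasing regression functions are parallel on *some* scale. With two cutoffs, this assumption amounts to a strict version of the monotonicity restrictions of Okamoto and Ozaki (2024), and the identified set is the interior of their bounds. A third cutoff can collapse these bounds to a point. For ordered groups, we find the exact amount of overlap at which this happens, and give a formula for the effect that does not involve the scale. Our main result is the sharp identified set for any number of cutoffs, any ordering of the groups, and any pattern of overlap. It is obtained by running a Euclidean algorithm on the observed regression functions.

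**Keywords:** External validity, functional form, multiple cutoffs, partial identification

## 1 Introduction

A regression discontinuity (RD) design identifies the average treatment effect for units whose score equals the cutoff (Hahn et al., 2001). Policy questions often concern treated units with higher scores. When groups face different cutoffs, a group with a higher cutoff is still untreated at some of those scores and can serve as a comparison.

Cattaneo et al. (2021) obtain point identification by assuming *constant bias*, meaning that the untreated regression functions are parallel. Okamoto and Ozaki (2024) assume only that these functions are monotone in the score and ordered across groups, and derive sharp bounds. They note that both approaches depend on how the outcome is measured. Constant bias involves a choice of scale even for a binary outcome, such as the enrollment indicator in their application. It can be imposed on the probability, its logarithm, or its log-odds, and the extrapolations differ.

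This paper asks what constant bias identifies when the researcher declines to choose the scale. We obtain three results.

First, with two cutoffs, constant bias on some scale is a monotonicity assumption. As the scale varies over those consistent with the data, the extrapolation sweeps out exactly the interior of the Okamoto–Ozaki bounds.

Second, a third cutoff can restore point identification. Suppose the groups are ordered as their cutoffs are, and their observed untreated regression functions have a value in common. Then the effect between the first two cutoffs is an explicit composition of these functions and their inverses. It can be estimated at the usual one-dimensional nonparametric rate. We also give the necessary and sufficient amount of overlap.

Third, we characterize the sharp identified set with any number of cutoffs. Each pair of overlapping groups imposes a functional equation on the scale, and we solve the whole system by a Euclidean algorithm. The main difficulty is that the algorithm need not terminate. We prove that the equations it fails to eliminate always have a unique increasing solution up to a factor. Membership in the identified set then reduces to checking the signs of finitely many numbers.

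Section 2 treats two and three cutoffs, and Section 3 treats the general case. Section 4 covers estimation and inference, Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix A.

### Related Literature

The closest papers are Cattaneo et al. (2021) and Okamoto and Ozaki (2024). Sun (2023) and Zhang et al. (2024) bound departures from constant bias on a given scale. Deaner and Kwon (2025) also extrapolate by matching conditional means, using an additional covariate and comonotonicity between treated and untreated means. Athey and Imbens (2006) and Roth and Sant'Anna (2023) study scale dependence in difference-in-differences.

Our assumption is an additive model with an unknown link. Horowitz (2001) estimates such models with at least two continuous covariates, whereas we have one. Our three-cutoff formula iterates the Thomsen, or double cancellation, condition of additive measurement (Debreu, 1960; Luce and Tukey, 1964). Fishburn (1981) and Gonzales (2000) study additive representations in which only one factor is a continuum. It is known that uniqueness can then fail, and Abbring and Ridder (2015) address a similar ambiguity in duration models. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification by iterating matching maps.

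Our object is a missing value of a regression function. It can be point identified when the representation is not unique, and it can have informative bounds when it is not point identified. To our knowledge, its sharp identified set has not been derived before.

Some of our tools come from outside econometrics. The three-cutoff threshold is that of the periodicity theorem of Fine and Wilf (1965). Our algorithm is a version of Rauzy induction and of the Rips machine (Rauzy, 1979; Gaboriau et al., 1994). In general, systems on which such algorithms run forever can have non-proportional invariant measures (Keane, 1977). Lemma A.3 shows that this never happens for the systems generated by RD designs. Its use of recurring initial segments is inspired by the treatment of quasiperiodic words in Marcus and Monteil (2006).

## 2 Identification Analysis under an Unknown Scale

Unit $i$ has score $X_i$, cutoff $C_i\in\{c_0<\dots<c_J\}$, and treatment $D_i=\mathbf 1\{X_i\ge C_i\}$. We observe $(Y_i(D_i),X_i,C_i)$. Group $j$ consists of the units with $C_i=c_j$. Define
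$$
\mu_{d,j}(x):=\mathbb E[Y_i(d)\mid X_i=x,\,C_i=c_j],\qquad \tau_j(x):=\mu_{1,j}(x)-\mu_{0,j}(x).
$$
Fix $\underline x<c_0$ such that $[\underline x,c_J]$ lies in the support of the score in every group. Let $Y_i(0)\in[M_1,M_2]$, where the bounds may be infinite, and put $\mathcal Y:=(M_1,M_2)$.

**Assumption 2.1 (Continuity).** *On $[\underline x,c_J]$, each $\mu_{d,j}$ is continuous and each $\mu_{0,j}$ takes values in $\mathcal Y$.*

The data identify the restriction of $\mu_{0,j}$ to $[\underline x,c_j]$, which we call $f_j$. Our target is $\tau_k(\bar x)$ for a group $k$ and a score $\bar x\in(c_k,c_J]$. Since $\mu_{1,k}(\bar x)$ is identified, only $\mu_{0,k}(\bar x)$ is in question.

A *scale* is an increasing homeomorphism $\phi:\mathcal Y\to\mathbb R$. Any continuous, strictly increasing function on a compact subinterval of $\mathcal Y$ extends to a scale, so surjectivity is not a restriction. An *index* is a continuous, strictly increasing function $m$ on $[\underline x,c_J]$ with $m(\underline x)=0$.

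**Assumption 2.2 (Constant Bias on Some Scale).** *There are a scale $\phi$, an index $m$, and constants $\gamma_0,\dots,\gamma_J$, all unknown, such that*
$$
\phi(\mu_{0,j}(x))=m(x)+\gamma_j\qquad\text{for all }j\text{ and all }x\in[\underline x,c_J].
$$

Decreasing regression functions are handled by changing the sign of the outcome. Treated means are unrestricted apart from continuity.

**Remark 1 (A Model Behind the Assumption).** Suppose that $Y_i(0)=\Lambda(m(X_i)+\gamma_j,\varepsilon_i)$ in group $j$, with $\varepsilon_i$ independent of $(X_i,C_i)$. Assumption 2.2 holds if $t\mapsto\mathbb E[\Lambda(t,\varepsilon_i)]$ is continuous and strictly increasing. This covers binary choice with an unknown error distribution. Transforming the outcome only changes $\Lambda$, so the same model can justify the assumption for both earnings and log earnings. Our sharpness claims refer to Assumption 2.2, which restricts only means.

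Call a scale $\tilde\phi$, and its index $\tilde m$, *admissible* if $\tilde\phi\circ f_j=\tilde m+\tilde\gamma_j$ on $[\underline x,c_j]$ for every $j$ and some constants $\tilde\gamma_j$. Each admissible scale yields untreated means $\tilde\phi^{-1}(\tilde m+\tilde\gamma_j)$ that satisfy both assumptions. These means can be realized by changing only unobserved outcome distributions. The sharp identified set of $\mu_{0,k}(\bar x)$ is therefore the set $\mathcal I$ of values
$$
y(\tilde\phi):=\tilde\phi^{-1}\Big(\tilde\phi(f_k(c_k))+\tilde m(\bar x)-\tilde m(c_k)\Big),\qquad \tilde\phi\text{ admissible}. \tag{2.1}
$$

### 2.1 Two-Cutoff RD Designs

**Theorem 2.1.** *Let $J=1$ and let Assumption 2.1 hold.*

*(i) Assumption 2.2 holds if and only if $\mu_{0,0}$ and $\mu_{0,1}$ are strictly increasing on $[\underline x,c_1]$ and either coincide or never meet there.*

*(ii) Under Assumption 2.2, the sharp identified set of $\mu_{0,0}(\bar x)$ for $\bar x\in(c_0,c_1]$ is*
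$$
\mathcal I=\begin{cases}
\big(f_0(c_0),\ f_1(\bar x)\big)&\text{if }f_0(c_0)<f_1(c_0),\\
\{f_1(\bar x)\}&\text{if }f_0(c_0)=f_1(c_0),\\
\big(f_0(c_0)\vee f_1(\bar x),\ M_2\big)&\text{if }f_0(c_0)>f_1(c_0).
\end{cases}
$$

In the first and third cases, the implied sets for $\tau_0(\bar x)$ are the interiors of $\mathcal B_{\mathtt{M1}}(\bar x)$ and $\mathcal B_{\mathtt{M2}}(\bar x)$ in Theorem 2.1 of Okamoto and Ozaki (2024). Those authors give conditions under which their bounds contain the constant-bias extrapolation. Part (ii) is a converse. Every interior point of their bounds is the constant-bias extrapolation on a scale that makes the observed functions exactly parallel on $[\underline x,c_0]$.

### 2.2 Three-Cutoff RD Designs

With two comparison groups, each one alone still gives only these bounds. Used jointly, they can give a point. Suppose that $\gamma_0<\gamma_1<\gamma_2$, which is the observable ordering $f_0(\underline x)<f_1(\underline x)<f_2(\underline x)$. Define
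$$
T:=f_2^{-1}\circ f_1,\qquad S:=f_2\circ f_1^{-1},\qquad p:=\gamma_1-\gamma_0,\qquad q:=\gamma_2-\gamma_1 .
$$
Let $g$ be the largest number of which both $p$ and $q$ are integer multiples, with $g:=0$ if $p/q$ is irrational.

**Theorem 2.2.** *Let $J=2$, and let Assumptions 2.1 and 2.2 hold with $\gamma_0<\gamma_1<\gamma_2$.*

*(i) If $f_0(c_0)\ge f_2(\underline x)$, then for every $\bar x\in(c_0,c_1]$,*
$$
\tau_0(\bar x)=\mu_{1,0}(\bar x)-S^n\big(f_0(T^n(\bar x))\big), \tag{2.2}
$$
*where powers denote iterates and $n$ is the least positive integer with $T^n(\bar x)\le c_0$.*

*(ii) The effect $\tau_0(\bar x)$ is point identified for all $\bar x\in(c_0,c_1]$ if and only if*
$$
m(c_0)\ge p+q-g. \tag{2.3}
$$
*If (2.3) fails, point identification fails at every $\bar x>c_0$ sufficiently close to $c_0$.*

The formula works because $T$ lowers the index of a score by $q$, while $S$ raises an outcome value by $q$ on the unknown scale. We move the score down until group 0 is observed untreated, and then move its mean up the same number of times. Explicitly, $\mu_{0,0}(\bar x)=y_0$, where $x_0=\bar x$ and, for $i=1,\dots,n$,
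$$
f_2(x_i)=f_1(x_{i-1}),\qquad y_n=f_0(x_n),\qquad f_1(z_i)=y_i,\qquad y_{i-1}=f_2(z_i). \tag{2.4}
$$

The condition in (i) is $m(c_0)\ge p+q$, and it can be read from a plot. By (ii), it is also necessary when $p/q$ is irrational.

**Remark 2 (Testability).** With two cutoffs, Assumption 2.2 has no testable content beyond monotonicity and ordering. With three, it implies $f_0(x)=S(f_0(T(x)))$ at every $x\le c_0$ with $f_0(x)\ge f_2(\underline x)$. This gives a placebo check for (2.2).

**Remark 3 (Smooth Bias).** Suppose instead that $\phi(\mu_{0,j})=m+\gamma_j+e_j$, where $e_1=0$ and $e_0,e_2$ are $B$-Lipschitz. If the chain (2.4) is defined, applying $\phi$ to its equations and summing gives
$$
\phi(y_0)-\phi(\mu_{0,0}(\bar x))=e_0(x_n)-e_0(\bar x)+\sum_{i=1}^n\{e_2(z_i)-e_2(x_i)\}.
$$
The error of (2.2) on that scale is thus at most $B\{|\bar x-x_n|+\sum_i|x_i-z_i|\}$.

## 3 Sharp Bounds with Any Number of Cutoffs

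Theorem 2.2 does not say what is identified when (2.3) fails, when the groups are ordered differently, or when there are more of them. We now cover all these cases.

### 3.1 Restrictions from Overlapping Groups

Let $R_j:=(f_j(\underline x),f_j(c_j)]$ be the range of untreated means observed in group $j$. Let $G:=\mathcal Y\setminus\bigcup_jR_j$ collect the remaining values.

A *link* $(T,a,b)$ consists of scores $\underline x<a<b$ and a continuous, strictly increasing map $T$ from $[a,b]$ to scores, with $T(a)=\underline x$. A function $\tilde m$ *obeys* the link if
$$
\tilde m(x)=\tilde m(T(x))+\tilde m(a)\qquad\text{for all }x\in[a,b]. \tag{3.1}
$$
Each pair of groups with $f_i(\underline x)<f_j(\underline x)<f_i(c_i)$ supplies an observable *initial link*,
$$
T=f_j^{-1}\circ f_i,\qquad a=f_i^{-1}(f_j(\underline x)),\qquad b=f_i^{-1}\big(f_i(c_i)\wedge f_j(c_j)\big).
$$
It matches the scores at which the two groups have the same mean. Lemma A.1 shows that an index is admissible exactly when it obeys all initial links.

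### 3.2 A Euclidean Algorithm

Links with overlapping domains jointly imply new links. The following algorithm extracts them. Start from the list of initial links, and repeat the following round while the list is nonempty. Ties may be broken arbitrarily.

1. **Record.** Take a link $(T',a',b')$ with the largest right endpoint. Take a link $(T,a,b)$ with the largest right endpoint among the others, and set $b:=\underline x$ if there are no others. Record the *rule* $T'$ on the interval $(a'\vee b,\,b']$, which may be empty. If $a'\ge b$, delete $(T',a',b')$ and end the round. Otherwise shorten it to $(T',a',b)$.

2. **Subtract.** Both links now end at $b$. If $a=a'$, delete one of them. Otherwise, relabel them so that $a<a'$, and replace $(T',a',b)$ by $(T'\circ T^{-1},\,T(a'),\,T(b))$.

If the algorithm stops, retain all rules and set $x^*:=\underline x$. If it runs forever, there is a first round from which on no link is deleted, because the list never grows. In that case, let $x^*$ be the largest right endpoint at the start of that round, and retain only the earlier rules.

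In both cases we retain finitely many rules, on disjoint intervals in $(x^*,c_J]$. Call $K:=(\underline x,x^*]$ the *core*. Call the part $F$ of $(x^*,c_J]$ that carries no retained rule the *free set*.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, an index $\tilde m$ is admissible if and only if both of the following hold:*

*(a) for each retained rule $T$, the function $\tilde m-\tilde m\circ T$ is constant on the interval of that rule;*

*(b) $\tilde m=\lambda m$ on $K$ for some $\lambda>0$.*

The scores thus fall into three classes. On the core, the index is identified up to a factor. On the free set, its increments are arbitrary. Everywhere else, they are copies of increments at lower scores. The theorem needs no differentiability and no genericity condition.

### 3.3 The Sharp Identified Set

Starting from a score $x\in(\underline x,c_J]$, apply the retained rules until the score lies in $F\cup K$. Call the result the *root* $\pi(x)$. For an outcome value $v\notin G$, let $\xi(v):=f_j^{-1}(v)$, where $j$ is the first group with $v\in R_j$.

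Take a candidate $y\in(f_k(c_k),M_2)$ for $\mu_{0,k}(\bar x)$. By (2.1), it is attained if the length of $A_y:=(f_k(c_k),y]$ on some admissible scale equals the length of $(c_k,\bar x]$ under the corresponding index. We compare the two intervals by counting how often each root $\omega\in F\cup K$ occurs in them:
$$
N_y(\omega):=\#\{v\in A_y\setminus G:\pi(\xi(v))=\omega\}-\#\{x\in(c_k,\bar x]:\pi(x)=\omega\}.
$$
This is an integer-valued step function. Let $\Sigma(y)\subseteq\{+,-\}$ be the set of signs of the nonzero numbers among

- the finitely many values of $N_y$ on $F$,
- the integral $\int_KN_y\,dm$, and
- the total length of $A_y\cap G$.

By Theorem 3.1(b), the integral has the same sign under every admissible index. Hence $\Sigma(y)$ is determined by the data.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. For any $J\ge1$, any group $k<J$, and any $\bar x\in(c_k,c_J]$, the sharp identified set of $\tau_k(\bar x)$ is*
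$$
\Big\{\mu_{1,k}(\bar x)-y\ :\ y\in(f_k(c_k),M_2),\ \ \Sigma(y)=\varnothing\ \text{ or }\ \Sigma(y)=\{+,-\}\Big\}.
$$
*If $\Sigma(y)=\varnothing$ for some $y$, this set is a single point. Otherwise it is the open interval*
$$
\Big(\mu_{1,k}(\bar x)-\sup\{y:-\in\Sigma(y)\},\quad \mu_{1,k}(\bar x)-\inf\{y:+\in\Sigma(y)\}\Big).
$$

When the algorithm stops, the core is empty, and computing $\Sigma(y)$ takes finitely many evaluations of the $f_j$ and their inverses. When it does not stop, the computation also uses the solution of the link equations on the core, which is unique up to a factor.

## 4 Implementation

### 4.1 Estimation

Formula (2.2) is estimated by solving (2.4) with estimates $\hat f_j$ in place of $f_j$. Write $\hat y_0$ for the result, and define $\epsilon_j(x):=\phi'(f_j(x))\{\hat f_j(x)-f_j(x)\}$.

**Proposition 4.1.** *In the setting of Theorem 2.2(i), suppose that $\bar x<c_1$ and $x_n<c_0$, and that $\phi$ and $m$ have continuous positive derivatives. Suppose that each $\hat f_j$ is continuously differentiable and that $(\hat f_j,\hat f_j')\to(f_j,f_j')$ uniformly in probability. If the estimation errors at the points used in (2.4) are $O_p(\eta)$, where $\eta\to0$, then*
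$$
\hat y_0-y_0=\frac{1}{\phi'(y_0)}\Big[\epsilon_0(x_n)+\sum_{i=1}^n\big\{\epsilon_1(x_{i-1})-\epsilon_2(x_i)+\epsilon_2(z_i)-\epsilon_1(z_i)\big\}\Big]+o_p(\eta).
$$

The estimated effect therefore inherits the rate of the pointwise regression estimators, and it is asymptotically normal when they are jointly so. The weights are ratios of values of $\phi'$. They can be computed from the slopes $f_j'$ by applying $\phi'(f_j(x))f_j'(x)=m'(x)$ along the chain (2.4).

### 4.2 Inference Using Linear Inequalities

In the general case, a confidence set can be built without running the algorithm. Take a finite grid of scores containing $\bar x$. Form intervals for $\mu_{1,k}(\bar x)$ and for each $f_j(x)$ at grid points $x\le c_j$, with simultaneous coverage $1-\alpha$. Denote the latter by $[l_{jx},u_{jx}]$, and set $l_{k\bar x}=u_{k\bar x}=y$.

Retain the candidate $y$ if there are numbers $m_x$, strictly increasing in $x$, and $\gamma_j$ such that
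$$
m_x+\gamma_j<m_{x'}+\gamma_{j'}\qquad\text{whenever }u_{jx}<l_{j'x'}.
$$
This is a linear feasibility problem. When all intervals cover, the true index and constants solve it at the true $y$. Subtracting the retained values from the interval for $\mu_{1,k}(\bar x)$ thus gives a set that covers $\tau_k(\bar x)$ with probability at least $1-\alpha$. We claim only validity for this set.

## 5 Numerical Illustration

Let $\mathcal Y=\mathbb R$, $\underline x=0$, and $\mu_{0,j}(x)=(x+\gamma_j)^2$. The researcher does not know that the scale is the square root. The target is group 0.

### 5.1 Three Cutoffs

Take $\gamma=(0,3,8)$, $c_1=11$, and $c_2=12$. Condition (2.3) reads $c_0\ge7$. If $c_0=8$ and $\bar x=11$, the chain (2.4) is $f_1(11)=f_2(6)$, $f_0(6)=f_1(3)$, and $y_0=f_2(3)=121$, which is the true value.

Now let $c_0=5$, so that (2.3) fails. The algorithm records $x\mapsto x-5$ on $(5,11]$ and $x\mapsto x-3$ on $(3,5]$, and stops. Label the free intervals $(0,1]$, $(1,2]$, $(2,3]$ by $\mathtt A,\mathtt B,\mathtt C$. The roots of successive unit intervals of scores above $c_0$ read $\mathtt{ABCABA}$. For $y=f_1(z)$, the roots of $A_y$ are those of $(2,z]$, which read $\mathtt{CABABCA}$ up to $z=9$. Comparing initial segments of these two words gives the following sets for $\mu_{0,0}(\bar x)$.

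| $\bar x$ | True value | Monotonicity bounds | Sharp set under Assumption 2.2 |
|---|---|---|---|
| 6 | 36 | $[25,81]$ | $(25,49)$ |
| 7 | 49 | $[25,100]$ | $(25,64)$ |
| 8 | 64 | $[25,121]$ | $\{64\}$ |
| 10 | 100 | $[25,169]$ | $\{100\}$ |
| 11 | 121 | $[25,196]$ | $(100,144)$ |

At $\bar x=8$, for instance, $\mathtt{ABC}$ and $\mathtt{CAB}$ contain the same letters, so they have the same length under every admissible index. The effect is point identified on $[8,10]$ although it is only bounded closer to the cutoff.

### 5.2 Four Cutoffs

Take $\gamma=(0,\tfrac12,\tfrac32,\tfrac32+\sqrt2)$ and cutoffs $(\tfrac12,1+\sqrt2,3,4)$. The range of the target group only touches that of the next group, and the first three groups violate (2.3).

There are two initial links, which shift scores by $1$ and by $\sqrt2$. In every round, the smaller right endpoint equals the sum of the two current shifts. The algorithm therefore performs Euclid's subtractions on $(1,\sqrt2)$ forever, and $K=(0,3]$. Every admissible scale is then an affine function of the square root on the interval $R_0\cup R_1\cup R_2$. Hence $\tau_0(\bar x)$ is point identified for all $\bar x\in(c_0,c_2]$.

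## 6 Conclusion

We characterized what constant bias identifies when its scale is unknown. With two cutoffs, it gives the monotonicity bounds, so any narrower conclusion drawn from constant bias comes from the choice of scale. With more cutoffs, the groups restrict the scale through their overlap, and the bounds can shrink to a point. Our analysis requires strictly monotone regression functions. Optimal estimation rates outside the setting of Proposition 4.1 remain open.

## Appendix A: Proofs of the Main Results

### A.1 Auxiliary Results

Assumptions 2.1 and 2.2 are maintained in this subsection.

**Lemma A.1.** *An index $\tilde m$ is admissible if and only if it obeys all initial links. In that case, the admissible scales with index $\tilde m$ are the scales whose Stieltjes measure equals $d(\tilde m\circ f_j^{-1})$ on each $R_j$. No further restriction applies on $G$.*

**Proof.** By definition, $\tilde\phi$ is admissible with index $\tilde m$ if and only if $d\tilde\phi=d(\tilde m\circ f_j^{-1})$ on every $R_j$. The set $G$ is a finite union of intervals that includes both ends of $\mathcal Y$. So such a scale exists if and only if these measures agree on all intersections $R_i\cap R_j$.

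Take $i,j$ with $f_i(\underline x)\le f_j(\underline x)$. Under equality, $\gamma_i=\gamma_j$, so $f_i=f_j$ on their common domain and agreement is automatic. If $f_j(\underline x)\ge f_i(c_i)$, the intersection is empty. Otherwise the pair supplies a link $(T,a,b)$, and $R_i\cap R_j=f_i((a,b])$. Agreement then means that $\tilde m-\tilde m\circ T$ is constant on $[a,b]$. Since $T(a)=\underline x$, the constant is $\tilde m(a)$, which gives (3.1). ∎

We now pass to *index units*, writing $t=m(x)$ and $\psi=\tilde m\circ m^{-1}$. The true index obeys each initial link. In these units, a link is therefore the translation $t\mapsto t-d$ on $[d,L]$, where $d=m(a)$ and $L=m(b)$. We denote it by $(d,L)$, and call $d$ its *shift* and $L-d$ its *width*. The function $\psi$ obeys it if
$$
\psi(t)=\psi(t-d)+\psi(d)\qquad\text{for all }t\in[d,L].
$$
Step 2 of the algorithm turns $(d,L),(d',L)$ with $d<d'$ into $(d,L),(d'-d,L-d)$. Thus all later links are translations too, and this replacement preserves widths.

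**Lemma A.2.** *Let $\psi$ be continuous with $\psi(0)=0$. Consider a round whose recorded rule has shift $d'$. Then $\psi$ obeys the links present before the round if and only if it obeys those present after it and $\psi(t)-\psi(t-d')$ is constant on the recorded interval.*

**Proof.** Obeying $(d',L')$ means that $\psi(t)-\psi(t-d')$ is constant on $[d',L']$. Step 1 splits this interval into the recorded part and the rest. By continuity, constancy on both parts is equivalent to constancy on the whole.

In Step 2, links with equal shifts are identical. If $d<d'$ and $\psi$ obeys $(d,L)$, then
$$
\psi(t)-\psi(d')=\psi(t-d)-\psi(d'-d)\qquad\text{for }t\in[d',L].
$$
The left side equals $\psi(t-d')$ throughout exactly when $\psi$ obeys $(d',L)$. The right side does so exactly when $\psi$ obeys $(d'-d,L-d)$. ∎

**Lemma A.3.** *Suppose that the algorithm, started from $r$ links with largest right endpoint $L_1$, runs forever without a deletion. Then every continuous nondecreasing $\psi$ with $\psi(0)=0$ that obeys these links is linear on $[0,L_1]$.*

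**Proof.** In round $n$, let $L_n$ be the largest right endpoint at the start, $d_n$ the shift of the recorded rule, and $e_n$ the smaller shift in Step 2. As nothing is deleted, $d_n<L_{n+1}$ and the recorded interval is $(L_{n+1},L_n]$. By Lemma A.2, $\psi$ obeys $(d_n,L_n)$ and $(e_n,L_{n+1})$. Round $n$ lowers the sum of all shifts by $e_n$, so $e_n\to0$. Let $L_\infty:=\lim_nL_n$.

*Case 1: $L_\infty>0$.* Iterating the link $(e_n,L_{n+1})$ and using monotonicity gives
$$
|\psi(t)-t\,\psi(e_n)/e_n|\le\psi(e_n)\qquad\text{for }t\in[0,L_{n+1}].
$$
Since $\psi(e_n)\to0$, the function $\psi$ is linear on $[0,L_\infty]$. Choose $n$ with $e_n\le L_\infty$. The link $(e_n,L_{n+1})$ extends linearity to $[0,L_{n+1}]$. The links $(d_n,L_n),\dots,(d_1,L_1)$ then extend it successively to $[0,L_1]$.

*Case 2: $L_\infty=0$.* The recorded intervals now partition $(0,L_1]$. For $t\in(L_{n+1},L_n]$, put $w(t):=t-d_n$. Then $0<w(t)<t$, and the link $(d_n,L_n)$ gives
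$$
\psi(t)-\psi(t-u)=\psi(w(t))-\psi(w(t)-u)\qquad\text{for }0\le u\le w(t). \tag{A.1}
$$
In round $n$, the width of the recorded link falls from $L_n-d_n$ to $L_{n+1}-d_n$, and $w$ translates the recorded interval onto $(L_{n+1}-d_n,L_n-d_n]$. Follow one link through its replacements. Its width never increases, so the images under $w$ of its recorded intervals are disjoint. As there are $r$ links,
$$
\operatorname{Leb}\{t\in(0,L_1]:w(t)<s\}\le rs\qquad\text{for all }s>0. \tag{A.2}
$$

*Claim.* For $s\in(0,L_1]$, the increment of $\psi$ over any subinterval of $[0,L_1]$ longer than $rs$ is at least $\psi(s)$.

To prove this, suppose that an interval of length $U$ has increment $\theta<\psi(s)$. For $u\in(0,U]$, let $t(u)$ be the smallest $t\in[u,L_1]$ with $\psi(t)-\psi(t-u)\le\theta$. It exists by monotonicity and continuity.

If $w(t(u))\ge u$, then (A.1) shows that $w(t(u))$ is a smaller such point, a contradiction. So $w(t(u))<u$. Applying (A.1) with length $w(t(u))$, and then monotonicity, gives
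$$
\psi\big(w(t(u))\big)=\psi(t(u))-\psi\big(t(u)-w(t(u))\big)\le\theta<\psi(s).
$$
Hence $w(t(u))<s$, so $t(u)$ lies in the set in (A.2).

For $u<u'$, the initial part of length $u$ of $[t(u')-u',t(u')]$ has increment at most $\theta$. Therefore $t(u')-t(u)\ge u'-u$. The map $u\mapsto t(u)$ thus has a 1-Lipschitz inverse, and its image has outer measure at least $U$. By (A.2), $U\le rs$, which proves the claim.

Next let $\rho:=\psi(L_1)/L_1$ and $E:=\{s\in(0,L_1]:\psi(s)\ge\rho s\}$. The set $E$ contains $L_1$. By (A.1), $\psi(s)=\psi(w(s))+\psi(s-w(s))$. So if $s\in E$, one of the smaller positive numbers $w(s)$ and $s-w(s)$ is also in $E$. Since $E$ is closed in $(0,L_1]$, it follows that $\inf E=0$.

An interval of length $v$ contains $\lfloor v/((r+1)s)\rfloor$ consecutive intervals of length $(r+1)s$. Apply the claim to each, and let $s\to0$ within $E$. This gives
$$
\frac{\psi(t+v)-\psi(t)}{v}\ge\frac{\psi(L_1)}{(r+1)L_1}\qquad\text{for all }0\le t<t+v\le L_1. \tag{A.3}
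$$

Finally, let $\lambda$ be the infimum of the left side of (A.3). The function $\psi_0(t):=\psi(t)-\lambda t$ is continuous, nondecreasing, and zero at zero, and it obeys the links. So (A.3) also holds for $\psi_0$. Its difference quotients have infimum zero, which forces $\psi_0(L_1)=0$. Hence $\psi_0\equiv0$ on $[0,L_1]$. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 2.1.** *Part (i).* Necessity is immediate. If the two functions coincide, any scale works. Otherwise call them $u<v$. We use the classical solution of Abel's equation (Kuczma, 1968).

Let $y_0:=u(\underline x)$ and $U:=v\circ u^{-1}$, extended with slope one to $[y_0,\infty)$. The map $U$ is continuous and strictly increasing, and $U(y)-y$ is bounded below by a positive constant. The intervals $[U^i(y_0),U^{i+1}(y_0)]$, $i\ge0$, therefore cover $[y_0,\infty)$. Let $\phi$ rise linearly from 0 to 1 on the first interval, and extend it by $\phi(U(y))=\phi(y)+1$. Then $\phi$ is continuous and strictly increasing, and $\phi\circ v=\phi\circ u+1$. Extend its restriction to $[y_0,v(c_1)]$ to a scale, and take $m=\phi\circ u$.

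*Part (ii).* By (i), $\mathcal I$ is contained in the stated set, which settles the second case. In the other cases, take $y$ in the stated set. Let $W$ be piecewise linear through $(f_1(c_0),f_0(c_0))$ and $(f_1(\bar x),y)$. If $\bar x<c_1$, add a node $(f_1(c_1),y')$, with $y'\in(y,f_1(c_1))$ in the first case and $y'\in(y\vee f_1(c_1),M_2)$ in the third. Then $W$ is strictly increasing, and its graph lies strictly on one side of the diagonal. Continue $f_0$ by $W\circ f_1$ on $[c_0,c_1]$. The continuation equals $y$ at $\bar x$, and it satisfies Assumption 2.2 by (i). ∎

**Proof of Theorem 2.2.** Write $t_j=m(c_j)$ and $\bar t=m(\bar x)$.

*Part (i).* The hypothesis is $t_0\ge p+q$. The map $T$ is defined at scores with index in $[q,t_1]$, and it lowers the index by $q$. So the iterates $x_i$ are defined until they first reach $[\underline x,c_0]$, and $m(x_n)=\bar t-nq>t_0-q\ge p$.

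The map $S$ is defined at outcome values $v$ with $\phi(v)-\gamma_1\in[0,t_1]$, and it raises $\phi(v)$ by $q$. We have $\phi(f_0(x_n))-\gamma_1=\bar t-nq-p$, and $\bar t-iq-p\in(0,t_1)$ for $0\le i\le n$. Hence $S$ can be applied $n$ times, and $\phi(y_0)=\bar t-p+\gamma_1=\bar t+\gamma_0$. Thus $y_0=\mu_{0,0}(\bar x)$.

*Part (ii).* Suppose first that $t_0<p$, so that (2.3) fails. For $\bar x$ near $c_0$, the true $\mu_{0,0}(\bar x)$ lies in $(f_0(c_0),f_1(\underline x))\subset G$. By Lemma A.1, we may redistribute $d\phi$ within this interval, and doing so can change (2.1). Point identification therefore fails.

From now on let $t_0\ge p$. For an admissible index $\psi$, define
$$
H(t):=\psi(t)-\psi(t-p)-\psi(p).
$$
Since $f_0(m^{-1}(p))=f_1(\underline x)$, we have $\tilde\gamma_1-\tilde\gamma_0=\psi(p)$. The true counterfactual is $y^*=f_1(m^{-1}(\bar t-p))$, and so $\tilde\phi(y(\tilde\phi))-\tilde\phi(y^*)=H(\bar t)$. Thus the effect is point identified if and only if $H(\bar t)=0$ for every admissible $\psi$.

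*Sufficiency.* If $g=0$, part (i) applies. Let $g>0$. By (2.3), $q\le t_0<t_1$, so $\psi$ obeys the link $(q,t_1)$. Extend its restriction to $[0,t_1]$ to $\mathbb R$ by $\psi(t+q)=\psi(t)+\psi(q)$. Then $H$ is $q$-periodic. It vanishes on $[p,t_0]$, by the link between groups 0 and 1 if $t_0>p$ and trivially if $t_0=p$.

Let $Q:=q/g$. As $Qp$ is a multiple of $q$, the sum
$$
\sum_{i=0}^{Q-1}H(t-ip)=\psi(t)-\psi(t-Qp)-Q\psi(p)
$$
does not depend on $t$. Modulo $q$, its arguments are the $Q$ distinct points of $t+g\mathbb Z$. For $t=p$, they all lie in $[p,p+q-g]\subseteq[p,t_0]$, so the sum is zero. For any $t$, at most one lies outside $[p,t_0]$ modulo $q$, because the complement is empty or an open arc of length at most $g$. That term must then vanish too. Hence $H\equiv0$.

*Necessity.* Let $p\le t_0<p+q-g$. The only possible initial links are $(p,t_0)$ and $(q,t_1)$. Put $\Gamma:=(t_0,p+q)+q\mathbb Z$. This set is disjoint from $[p,t_0]$, and its components have length in $(g,q]$. Modulo $q$, the positive multiples of $p$ are dense if $g=0$ and include $g$ otherwise. So $t_0+np\in\Gamma$ for some $n\ge1$.

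Choose $\delta>0$ so that $I:=(t_0,t_0+\delta)+q\mathbb Z$ and $I+np$ are disjoint subsets of $\Gamma$. Define
$$
\psi(t):=t+\int_0^t\sum_{i=0}^{n-1}\mathbf 1_I(s-ip)\,ds .
$$
The integrand is $q$-periodic, so $\psi$ obeys any link with shift $q$. Also $H(p)=0$ and $H'=\mathbf 1_I-\mathbf 1_{I+np}$ almost everywhere. Hence $H=0$ on $[p,t_0]$, and $\psi$ is admissible by Lemma A.1. But $H(\bar t)=\bar t-t_0>0$ for all $\bar t\in(t_0,t_0+\delta)$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.1, and then Lemma A.2 to the finitely many rounds whose rules are retained. An index is admissible if and only if it satisfies (a) and obeys the links remaining after these rounds. If the algorithm stops, no links remain and $K$ is empty. Otherwise, the remaining links involve only scores in $[\underline x,x^*]$. By Lemma A.3, obeying them implies (b), where $\lambda>0$ because $\tilde m$ is strictly increasing. Conversely, a linear $\psi$ obeys every link. ∎

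**Proof of Theorem 3.2.** In index units, each retained rule translates an interval of the form $(u,v]$ to the left by a positive amount, keeping it above zero. There are finitely many rules, so roots are reached in a bounded number of steps. Hence $(\underline x,c_J]$ splits into finitely many intervals $(u,v]$, on each of which $\pi$ is one translation in index units.

Condition (a) of Theorem 3.1 implies that, on each of these pieces, $d\tilde m$ is a copy of $d\tilde m$ on the image of the piece. For every Borel set $E$ of scores, therefore,
$$
\int_Ed\tilde m=\int_{F\cup K}\#\big(E\cap\pi^{-1}(\omega)\big)\,d\tilde m(\omega). \tag{A.4}
$$
Conversely, choose any finite atomless measure on $F$ that is positive on its nondegenerate subintervals, and any positive multiple $\lambda\,dm$ on $K$. Then (A.4) defines an index. It satisfies (a), because $\pi\circ T=\pi$ on the interval of each rule $T$. By Theorem 3.1, it is admissible.

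For an admissible scale, define
$$
\Delta_y:=\tilde\phi(y)-\tilde\phi(f_k(c_k))-\{\tilde m(\bar x)-\tilde m(c_k)\}.
$$
By (2.1), $\Delta_y$ has the sign of $y-y(\tilde\phi)$. Apply (A.4) to $(c_k,\bar x]$ and to the sets $f_j^{-1}\big((A_y\cap R_j)\setminus\bigcup_{i<j}R_i\big)$. With Lemma A.1, this gives
$$
\Delta_y=\int_FN_y\,d\tilde m+\lambda\int_KN_y\,dm+\int_{A_y\cap G}d\tilde\phi . \tag{A.5}
$$

All sets involved are finite unions of intervals $(u,v]$. So $F$ splits into finitely many nondegenerate intervals on which $N_y$ is constant, and $A_y\cap G$ is empty or has positive length. By the preceding construction and Lemma A.1, we can assign arbitrary positive values, independently, to the masses of these intervals, to $\lambda$, and to the mass of a nonempty $A_y\cap G$. The requirement that the scale be onto $\mathbb R$ does not interfere, since $A_y$ has compact closure in $\mathcal Y$.

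Thus (A.5) ranges over all combinations, with strictly positive weights, of the numbers that define $\Sigma(y)$. Such a combination can vanish if and only if these numbers are all zero or include both signs. This proves the first statement.

If $\Sigma(y)=\varnothing$, then $\Delta_y=0$ for every admissible scale, so $\mathcal I=\{y\}$. In general, $+\in\Sigma(y)$ if and only if $\Delta_y>0$ for some admissible scale, that is, $y>\inf\mathcal I$. Likewise, $-\in\Sigma(y)$ if and only if $y<\sup\mathcal I$. If $\Sigma(y)$ is never empty, the first statement therefore gives $\mathcal I=(\inf\mathcal I,\sup\mathcal I)$, with the stated endpoints. ∎

### A.3 Proof of Proposition 4.1

Each $f_j$ has a continuous positive derivative. With probability tending to one, each $\hat f_j'$ is therefore bounded above and away from zero. Every score in (2.4) is interior to the domain of the function evaluated there. By induction along the chain, the estimated points exist with probability tending to one and differ from their population values by $O_p(\eta)$.

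Let $x$ be a score at which $f_j$ is evaluated in (2.4), and let $\hat x$ be its estimate. The mean value theorem and uniform consistency of $\hat f_j'$ give $(\hat f_j-f_j)(\hat x)=(\hat f_j-f_j)(x)+o_p(\eta)$. Hence
$$
\phi(\hat f_j(\hat x))=m(\hat x)+\gamma_j+\epsilon_j(x)+o_p(\eta).
$$
Applying this to the estimated chain yields, up to $o_p(\eta)$,
$$
\begin{aligned}
m(\hat x_i)&=m(\hat x_{i-1})-q+\epsilon_1(x_{i-1})-\epsilon_2(x_i),\\
\phi(\hat y_n)&=m(\hat x_n)+\gamma_0+\epsilon_0(x_n),\\
\phi(\hat y_{i-1})&=\phi(\hat y_i)+q+\epsilon_2(z_i)-\epsilon_1(z_i).
\end{aligned}
$$
Sum these equations, use $\phi(y_0)=m(\bar x)+\gamma_0$, and linearize $\phi$ at $y_0$. ∎
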